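# The Information Graph and the Price of Affine Policies in Constrained Decentralized Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the information graph of a decentralized control problem governs the quality of affine policies, and of the lower bounds derived from them. We consider finite-horizon linear systems with convex quadratic costs, almost sure polyhedral constraints, and partially nested information, in which each controller is exposed only to the disturbances of the subsystems that it observes. For uncorrelated subsystem disturbances whose joint law is elliptically contoured on an ellipsoid, we determine the possible first moments of a nonnegative slack variable to within a factor of 9, for every graph. This tightens the conic lower bound of Lin and Bitar. When the law is uniform, we determine, up to an absolute constant, the worst-case factor by which the disturbance must shrink before an affine policy becomes feasible. It is the value of an explicit concave program on the graph. We also determine the order of the corresponding factor for the cost, provided that one of the $N$ controllers observes subsystems with at least $\ln N$ disturbance coordinates in total. If each subsystem instead has its own ellipsoid, of a common bounded dimension, and the in-degrees are bounded, then the feasibility factor has the order of the square root of a Lovász number.

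## I. Introduction

A decentralized control problem with partially nested information can be reformulated as a convex program over a space of functions [1], [2]. Under hard constraints on the state and input, its solution is generally nonlinear, and one usually settles for the best affine policy [3]. To assess the resulting loss, Lin and Bitar [1] construct a conic program whose value is a lower bound on the optimal cost. Their construction extends the affine dual policies of [4], [5] from centralized to decentralized problems.

The information graph enters that program only through the sparsity of a gain matrix. The requirement that a slack variable be nonnegative is relaxed to a second-order cone constraint on its first moments [1, Lem. 5], and this cone is the same for every graph. For unrestricted slack variables, the cone is exact up to closure [4]. A slack variable in a decentralized problem, however, is a sum of functions, each of which depends on the information of one controller. We ask which moments such a sum can have, and what this implies about the loss incurred by affine policies on a given graph.

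The a priori guarantees for affine policies that we know of concern a single decision maker. Bertsimas and Goyal [6] obtain a tight square-root approximation ratio for two-stage covering problems. Refinements for particular uncertainty sets appear in [7], [8], and multistage extensions in [10]. Liftings [9] tighten the dual bound by enlarging the class of dual policies. Later work on constrained networks [12], [13] develops tractable design methods. The closest antecedent of our question is the fact that affine rules are as good as separable nonlinear rules under box uncertainty [11, Ch. 14]. In our terms, it concerns scalar disturbances and a graph with no edges between subsystems.

The setting that we consider is that of [1], with disturbances that originate in individual subsystems. The information structure is partially nested, and each controller is exposed only to the disturbances of the subsystems that it observes. The cost and the constraints may couple all subsystems.

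*Summary of Results:* Let $N$ be the number of subsystems and $n$ the dimension of the disturbance trajectory. Suppose first that the subsystem disturbances are uncorrelated and jointly elliptically contoured on an ellipsoid. Theorem 1 identifies the cone of slack moments, to within a factor of 9, with the cone of a group norm defined by the graph. Adding this cone to the program of [1] gives a tighter lower bound.

For the uniform law on the ellipsoid, the bound of [1] implies that an affine policy can match any other policy once the disturbance is scaled down by $n+2$. Theorem 2 shows that the worst-case factor for feasibility lies between $\Phi$ and $72\Phi$, where $\Phi$ is an explicit graph parameter between $\sqrt n$ and $n$. Theorem 3 shows that the factor for the cost has order $\sqrt{n\bar n}$ whenever $\bar n\ge\ln N$. Here $\bar n$ is the largest total disturbance dimension of the subsystems observed by one controller.

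Theorem 4 replaces the common ellipsoid with a product of ellipsoids of equal dimension. When this dimension and the in-degrees are bounded, the factor for feasibility has order $\sqrt\vartheta$, where $\vartheta$ is a Lovász number determined by the information graph. To our knowledge, these are the first bounds of this kind that hold for every partially nested graph and depend on its structure. They rest on two inequalities for nonnegative functions on the discrete cube (Lemmas 1 and 4).

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball in $\mathbf R^n$. A vector $\xi\in\mathbf R^n$ is partitioned into blocks $\xi_1,\dots,\xi_N$. For $\varepsilon\in\{\pm1\}^N$, we set $\varepsilon\xi:=(\varepsilon_1\xi_1,\dots,\varepsilon_N\xi_N)$. A function or law is *sign invariant* if all of these maps preserve it. A function $f$ on $\{\pm1\}^N$ has the Fourier expansion $f(\varepsilon)=\sum_S\hat f(S)\prod_{j\in S}\varepsilon_j$, and we abbreviate $\hat f(\{j\})$ to $\hat f(j)$.

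## II. Problem Formulation

### A. System Model

Consider $N$ subsystems that evolve from a known initial state according to

$$
\begin{aligned}
x_i(t+1)&=\sum_{j=1}^N\big(A_{ij}(t)x_j(t)+B_{ij}(t)u_j(t)\big)+G_i(t)w_i(t),\\
y_i(t)&=\sum_{j=1}^N C_{ij}(t)x_j(t)+H_i(t)w_i(t),
\end{aligned}
$$

for $t=0,\dots,T-1$. The *information graph* $\mathcal G$ contains the edge $(j,i)$ if controller $i$ has access to the current and past outputs of subsystem $j$. Let $\mathcal N_i$ be the set of these $j$. As in [1], we assume that $i\in\mathcal N_i$, and that the input of each subsystem affects its own output at some later time.

The information structure is *partially nested* if $\mathcal N_j\subseteq\mathcal N_i$ whenever the input of subsystem $j$ affects an output available to controller $i$. In that case, $\mathcal G$ is transitive [1, Lem. 2]. The *purified output* $\eta_i$ is the output trajectory of subsystem $i$ when all inputs are zero. The following assumption holds throughout.

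**Assumption 1 (Local Disturbances).** The information structure is partially nested, and $\eta_i$ depends only on the disturbances $w_j$ with $j\in\mathcal N_i$.

By transitivity, the second condition holds if $A_{ij}(t)$ and $C_{ij}(t)$ vanish for $j\notin\mathcal N_i$.

### B. Disturbance Model

We write the disturbance trajectory as $w=\rho\xi$, and call $\rho>0$ its *level*. The block $\xi_j\in\mathbf R^{d_j}$, with $d_j\ge1$, holds the entire trajectory of subsystem $j$. The dimension of $w_j(t)$ may vary with $t$. We denote by $\xi_{[i]}$ the subvector formed by the blocks in $\mathcal N_i$, and define

$$
n:=\sum_j d_j,\qquad \bar n:=\max_i\sum_{j\in\mathcal N_i}d_j,\qquad k:=\max_i|\mathcal N_i|.
$$

The next assumption applies to every result except Theorem 4.

**Assumption 2 (Ellipsoidal Disturbance).** The law of $\xi$ is rotation invariant, and its support is $\mathbb B$.

Up to centering and a linear change of coordinates within each block, this is the disturbance model of [1] with uncorrelated blocks. We write $\mathbf E[\xi\xi^{\sf T}]=\sigma^2I$. For the uniform law, $\sigma^2=1/(n+2)$.

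### C. Decentralized Control Design

The objective is to minimize $\mathbf E[x^{\sf T}R_xx+u^{\sf T}R_uu]$, where $R_x,R_u\succeq0$, subject to $m$ linear inequalities on the trajectories $(x,u,w)$ that must hold almost surely. Inputs are required to be square integrable.

After the state is eliminated, the slack vector $s\in\mathbf R^m$ and the vector $z:=(R_x^{1/2}x,R_u^{1/2}u)$ are affine functions of $(u,w)$. Partial nestedness allows each controller to use purified outputs in place of outputs [1, Lem. 1]. The problem therefore takes the form

$$
\begin{aligned}
&\text{minimize}&&\mathbf E\|z\|^2\\
&\text{subject to}&&s\ge0\ \text{ a.s.},\qquad u^\ell=\gamma^\ell(P_\ell w)\ \text{ for all }\ell.
\end{aligned}\tag{1}
$$

Here $u^\ell$ ranges over the scalar components of $u$, and $\gamma^\ell$ is a measurable function. If $u^\ell$ belongs to controller $i$, then the observation $P_\ell w$ depends only on $w_{[i]}$, by Assumption 1 and transitivity. We denote the optimal value by $J^*(\rho)$, which is $+\infty$ if (1) is infeasible.

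## III. Preliminaries

### A. Affine Primal and Dual Policies

An affine policy has the form $u=q+Qw$. The matrix $Q$ must belong to the subspace $\mathcal Q$ of matrices whose $\ell$th row lies in the row space of $P_\ell$, for every $\ell$. Under such a policy, the $r$th slack variable is $\bar s_r+\zeta_r^{\sf T}w$, where $\bar s_r$ and $\zeta_r$ are affine in $(q,Q)$. The cost $c_\rho(q,Q)$ is a convex quadratic function of $(q,Q)$, and is nondecreasing in $\rho$. The best affine policy has cost

$$
J^a(\rho):=\inf\{c_\rho(q,Q)\ :\ Q\in\mathcal Q,\ \ \rho\|\zeta_r\|\le\bar s_r\ \text{ for all }r\}.
$$

In these coordinates, the lower bound of [1, Thm. 2] is

$$
J^d(\rho):=\inf\{c_\rho(q,Q)\ :\ Q\in\mathcal Q,\ \ \rho\sigma^2\|\zeta_r\|\le\bar s_r\ \text{ for all }r\}.\tag{2}
$$

A comparison of the two programs gives

$$
J^a(\sigma^2\rho)\le J^d(\rho)\le J^*(\rho)\le J^a(\rho).\tag{3}
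$$

We will construct affine policies by means of linear maps $g\mapsto\tilde g$ that send functions of $w$ to affine functions, and that fix every affine function. If such a map is applied to each component of $u$, then the slack and cost vectors of the resulting policy are $\tilde s$ and $\tilde z$.

### B. Locality of Slack Variables

Let $\mathcal F$ be the space of sums $\sum_i g_i(\xi_{[i]})$ of square-integrable functions. Every slack variable in (1) belongs to $\mathcal F$. For $s\in\mathcal F$, define

$$
f_\xi(\varepsilon):=s(\varepsilon\xi).
$$

Then $\hat f_\xi(S)=0$ unless $S\subseteq\mathcal N_i$ for some $i$. If the law of $\xi$ is sign invariant and $s\ge0$ almost surely, then $f_\xi$ is nonnegative on the whole cube for almost every $\xi$.

Call a bounded vector field $V$ *equivariant* if $V(\varepsilon\xi)=\varepsilon V(\xi)$. Under a sign invariant law, averaging over $\varepsilon$ gives, for every $\theta\in\mathbf R^n$,

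$$
\mathbf E[s\,\theta^{\sf T}V]=\mathbf E\Big[\sum_j\hat f_\xi(j)\,\theta_j^{\sf T}V_j(\xi)\Big],\qquad \mathbf E[s]=\mathbf E[\hat f_\xi(\emptyset)].\tag{4}
$$

The following inequality, proved in Appendix A, controls the sum in (4).

**Lemma 1.** Let $v_1,\dots,v_N\ge0$. Suppose that $f:\{\pm1\}^N\to[0,\infty)$ satisfies $\hat f(S)=0$ whenever $\sum_{j\in S}v_j>1$. Then

$$
\sum_j v_j\hat f(j)^2\le81\,\hat f(\emptyset)^2.
$$

For equal weights, this is a standard consequence of hypercontractivity and the level-one inequality [14]. Applying that case separately to each dyadic range of weights would lose a logarithmic factor. Lemma 1 avoids this loss.

The graph defines a pair of mutually dual norms on $\mathbf R^n$:

$$
\|\theta\|_*:=\max_i\|\theta_{[i]}\|,\qquad
\|\zeta\|_{\mathcal G}:=\min\Big\{\sum_i\|\zeta^i\|\ :\ \sum_i\zeta^i=\zeta,\ \ \zeta^i_j=0\text{ for }j\notin\mathcal N_i\Big\}.
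$$

The second is the overlapping group norm of [15].

**Lemma 2.** Consider any sign invariant law for $\xi$. Let $s\in\mathcal F$ be nonnegative almost surely, and let $V$ be equivariant.

(i) If $\|V\|\le1$ almost surely, then $\|\mathbf E[sV]\|_{\mathcal G}\le9\,\mathbf E[s]$.

(ii) If $\|V\|_*\le1$ almost surely, then $\|\mathbf E[sV]\|\le9\,\mathbf E[s]$.

*Proof of Lemma 2:* The sum in (4) is at most $\sum_j|\hat f_\xi(j)|\,\|\theta_j\|\,\|V_j\|$. For (i), take $\|\theta\|_*\le1$ and $v_j=\|\theta_j\|^2$. For (ii), take $\|\theta\|\le1$ and $v_j=\|V_j(\xi)\|^2$. In both cases, the weights sum to at most one on each $\mathcal N_i$. The Cauchy–Schwarz inequality and Lemma 1 then bound the sum by $9\hat f_\xi(\emptyset)$. Take expectations and maximize over $\theta$. ∎

## IV. A Graph-Dependent Constraint Relaxation

We now describe the first moments of nonnegative slack variables. Define

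$$
\mathcal M:=\operatorname{cl}\{\mathbf E[s\xi]\ :\ s\in\mathcal F,\ \ s\ge0\text{ a.s.},\ \ \mathbf E[s]=1\}.
$$

Program (2) uses only the inclusion $\mathcal M\subseteq\mathbb B$. Let $\mathcal K$ be the unit ball of $\|\cdot\|_{\mathcal G}$. It is the convex hull of the unit vectors that are supported on a single set $\mathcal N_i$.

**Theorem 1 (Slack Moments).** Under Assumptions 1 and 2,

$$
\mathcal K\subseteq\mathcal M\subseteq9\mathcal K.
$$

Thus, cancellations among the controllers enlarge the set of moments by at most a constant factor, however their information overlaps. The second inclusion provides a valid constraint for (2). The first shows that no constraint on these moments that is valid for all of $\mathcal F$ can be tighter by more than a factor of 9.

*Proof of Theorem 1:* The second inclusion is Lemma 2(i) with $V(\xi)=\xi$. For the first, let $\theta$ be a unit vector supported on $\mathcal N_i$. For $\delta>0$, the event $\{\theta^{\sf T}\xi>1-\delta\}$ has positive probability and depends only on $\xi_{[i]}$. If $s$ is its normalized indicator, then $\mathbf E[s\xi]\to\theta$ as $\delta\to0$. The result follows from the convexity of $\mathcal M$. ∎

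**Corollary 1.** Let Assumptions 1 and 2 hold. Let $J^g(\rho)$ be the value of the second-order cone program obtained by adding to (2) the constraints

$$
\rho\sigma^2\|\zeta_r\|_{\mathcal G}\le9\bar s_r,\qquad r=1,\dots,m.\tag{5}
$$

Then $J^d(\rho)\le J^g(\rho)\le J^*(\rho)$.

*Proof of Corollary 1:* Apply to a feasible policy the orthogonal projection onto affine functions, $\tilde g=\mathbf E[g]+\sigma^{-2}\mathbf E[g\xi]^{\sf T}\xi$. By rotation invariance, $\mathbf E[\xi\mid P_\ell\xi]$ lies in the row space of $P_\ell$, so the resulting gain belongs to $\mathcal Q$. The projection does not increase $\mathbf E\|z\|^2$. It gives $\bar s_r=\mathbf E[s_r]$ and $\rho\sigma^2\zeta_r=\mathbf E[s_r\xi]$. The constraints in (2) therefore follow from $\|\xi\|\le1$, and (5) follows from Lemma 2(i). ∎

For a nonclassical information structure, Corollary 1 can be applied after the information relaxation of [1, Thm. 1], provided that the relaxed graph satisfies Assumption 1.

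**Example 1.** Suppose that $d_j=1$, that controller $j$ observes only $w_j$, and that the team minimizes $\mathbf E\sum_ju_j^2$ subject to the shared capacity constraint $\sum_j(w_j+u_j)\le b$. Each of the two bounds vanishes exactly when $(q,Q)=0$ is feasible for its program. Hence $J^d=0$ if $b\ge\rho\sigma^2\sqrt N$, whereas $J^g>0$ if $b<\rho\sigma^2N/9$.

For this graph, the constant 9 can be replaced by 1. Indeed, $f_\xi$ is affine and nonnegative, so $\sum_j|\hat f_\xi(j)|\le\hat f_\xi(\emptyset)$. The improvement is then strict on a range of capacities for every $N\ge2$.

## V. The Price of Affine Policies

In this section, $\xi$ is uniformly distributed on a set $\Xi$. We fix a transitive graph $\mathcal G$ with all self-loops, and the dimensions $d_1,\dots,d_N$. An *instance* is any problem (1) with these data. Its horizon, system matrices, cost, and constraints are arbitrary, subject to Assumption 1.

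**Definition 1 (Prices).** The *feasibility price* $\Lambda_f(\Xi)$ is the infimum of the numbers $\kappa$ such that every instance that is feasible at a level $\rho$ has a feasible affine policy at level $\rho/\kappa$. For $\Xi=\mathbb B$, the *cost price* $\Lambda_c$ is the infimum of the numbers $\kappa$ such that $J^a(\rho/\kappa)\le J^*(\rho)$ for every instance and level.

### A. A Common Ellipsoid

The inequalities (3) give $\Lambda_f(\mathbb B)\le\Lambda_c\le n+2$ for every graph. To describe the dependence on the graph, define

$$
\Phi:=\max\Big\{\sum_{j=1}^Nd_j\Big(\sum_{i:\,j\in\mathcal N_i}p_i\Big)^{1/2}\ :\ p\ge0,\ \ \sum_ip_i=1\Big\}.\tag{6}
$$

The inner sum is the probability that a controller drawn from $p$ observes subsystem $j$. The objective is concave in $p$.

**Theorem 2 (Feasibility Price).** Under Assumption 1, with $\xi$ uniform on $\mathbb B$,

$$
\Phi\le\Lambda_f(\mathbb B)\le72\,\Phi.
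$$

If some controller observes every subsystem, then $\Phi=n$. If no information is shared, then $\Phi=(\sum_jd_j^2)^{1/2}$. The direction of the edges matters. Consider the transitive closure of a complete binary tree, with $d_j=d$. When information flows toward the root, $\Phi=dN$. When it flows toward the leaves, the nodes at depth $h$ contribute at most $d\,2^{h/2}$ to (6), with equality for $p$ uniform on the leaves. In that case, $\Phi$ has order $d\sqrt N$.

**Theorem 3 (Cost Price).** Under Assumption 1, with $\xi$ uniform on $\mathbb B$, let $\kappa:=24\sqrt{(n+2)(\bar n+\ln N)}$. Every instance satisfies

$$
J^*(\rho/\kappa)\le J^a(\rho/\kappa)\le J^*(\rho).\tag{7}
$$

Moreover, $\sqrt{(n+2)\bar n}\le\Lambda_c\le\kappa$.

The middle term in (7) is a computable lower bound with an a priori guarantee. If $\bar n\ge\ln N$, then $\kappa$ is within an absolute constant of the cost price. For bounded $k$ and $d_j=d\ge\ln N$, it has order $d\sqrt N$, whereas the factor $n+2$ has order $dN$.

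The bound $J^d$ has no guarantee better than $n+2$. To see this, suppose that an input chosen without information must dominate one coordinate of $w$, and that its square is the cost. Then $J^d(\rho)=J^*(\rho/(n+2))$. On the other hand, $J^d$ is exact for unconstrained problems, so one should use the larger of $J^g(\rho)$ and $J^a(\rho/\kappa)$.

Both upper bounds are obtained by replacing the regression in Corollary 1 with a weighted average of the gradient of the policy. The integration by parts in the next lemma is that of Stein's identity [19]. By absorbing $\rho$ into the data, we may start from level one.

**Lemma 3.** Let $\mu$ be a bounded probability density on $\mathbb B$. Let $\Psi\ge0$ be a nonzero Lipschitz function on $\mathbf R^n$ that vanishes outside $\mathbb B$. Suppose that both are sign invariant, and that $\|\nabla\Psi\|_*\le\mu$ almost everywhere. Then the map

$$
\tilde g(w):=\int g\,\mu\;-\;\frac{\big(\int g\,\nabla\Psi\big)^{\sf T}w}{\int\Psi}\tag{8}
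$$

sends each policy that is feasible at level one to an affine policy that is feasible at level $\frac19\int\Psi$.

*Proof of Lemma 3:* We have $\int\xi\mu=0$, $\int\nabla\Psi=0$, and $-\int\xi\,\nabla\Psi^{\sf T}=(\int\Psi)I$. Hence (8) fixes affine functions.

Let $e\in\ker P_\ell$. On each line parallel to $e$, the function $u^\ell$ is constant and the derivative of $\Psi$ integrates to zero. Thus $\int u^\ell\,e^{\sf T}\nabla\Psi=0$, which shows that the gain belongs to $\mathcal Q$.

Finally, the field $V=-\nabla\Psi/\mu$ is equivariant, and $\|V\|_*\le1$. Lemma 2(ii), applied under the law $\mu$, gives $(\int\Psi)\|\zeta_r\|\le9\bar s_r$ for every $r$. ∎

Appendix B specifies $\mu$ and $\Psi$ for each theorem, and constructs the instances that give the lower bounds.

### B. One Ellipsoid per Subsystem

A common ellipsoid makes the subsystem disturbances dependent. We now let them be independent, and take $\Xi=\mathbb B_\times$, the product of $N$ unit balls of dimension $d$.

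Let $\mathcal H$ be the undirected graph that joins two distinct subsystems, written $j\sim l$, if some controller observes both. Let $\vartheta$ be the Lovász number of the complement of $\mathcal H$. By [16, Thms. 3 and 4],

$$
\vartheta=\min\{\lambda_{\max}(M)\ :\ M=M^{\sf T},\ \ M_{jl}=1\text{ if }j=l\text{ or }j\sim l\},\tag{9}
$$

$$
\vartheta=\max\{\mathbf 1^{\sf T}\Gamma\mathbf 1\ :\ \Gamma\succeq0,\ \ \operatorname{Tr}\Gamma=1,\ \ \Gamma_{jl}=0\text{ unless }j=l\text{ or }j\sim l\}.\tag{10}
$$

This number lies between the clique number and the chromatic number of $\mathcal H$. In particular, $k\le\vartheta$.

**Theorem 4 (Independent Disturbances).** Under Assumption 1, with $\xi$ uniform on $\mathbb B_\times$,

$$
\max\{kd,\ \sqrt{d\vartheta}\}\le\Lambda_f(\mathbb B_\times)\le84\,\big(d+2\ln(2k)\big)\sqrt{k\vartheta}.
$$

For bounded $k$ and $d$, the price therefore has order $\sqrt\vartheta$. Any undirected graph occurs as an induced subgraph of $\mathcal H$ with $k\le3$: for each of its edges, add a subsystem whose controller observes the two endpoints. If each subsystem is observed by at most $k'$ controllers, then greedy coloring gives $\vartheta\le kk'$. The price is then bounded independently of $N$, even when the constraints couple the entire network.

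The proof of Theorem 4, in Appendix D, uses the following inequality in place of Lemma 1.

**Lemma 4.** Suppose that $f:\{\pm1\}^N\to[0,\infty)$ satisfies $\hat f(S)=0$ unless $S\subseteq\mathcal N_i$ for some $i$. Then

$$
\sum_j|\hat f(j)|\le7\sqrt{k\vartheta}\,\hat f(\emptyset).
$$

We prove Lemma 4 in Appendix C. The idea of drawing a Gaussian vector from a solution of (9) comes from work on graph coloring [17] and on Grothendieck inequalities for graphs [18].

**Remark 1 (Scope).** We have not optimized the constants, and the upper bounds in Theorems 2 and 3 improve on $n+2$ only for large networks. The instances that give the lower bounds use exponentially many constraints, so the prices may be smaller when $m$ is restricted. Correlated subsystem disturbances are not covered.

## Appendix A: Proof of Lemma 1

Expectations in this appendix are taken over the uniform law on the cube. We may assume that $\mathbf E[f]=1$. Indices with $v_j=0$ or $v_j>1$ contribute nothing to the sum. For integers $b\ge1$, let

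$$
I_b:=\{j:2^{-b}<v_j\le2^{1-b}\},\qquad m_b:=\Big(\sum_{j\in I_b}\hat f(j)^2\Big)^{1/2}.
$$

We retain only the finitely many $b$ with $m_b>0$, and set $L_b:=m_b^{-1}\sum_{j\in I_b}\hat f(j)\varepsilon_j$. Since $\mathbf E[fL_b]=m_b$, Jensen's inequality gives $m_b^2\le\mathbf E[f\,(L_b)_+^2]$.

Let $Y_b:=\lfloor(L_b)_+^2/8\rfloor$ if this integer is at least $b$, and let $Y_b:=0$ otherwise. Then $(L_b)_+^2\le8(Y_b+b)$. With $W:=\sum_b2^{-b}Y_b$, we obtain

$$
\sum_jv_j\hat f(j)^2\le\sum_b2^{1-b}m_b^2\le16\big(\mathbf E[fW]+2\big).
$$

It suffices to show that $\mathbf E[fW]\le3$.

We first remove the low-degree part of each tail event. For $y\ge b$, Hoeffding's inequality gives $\mathbf P(Y_b=y)\le e^{-4y}$. A function $g$ of degree at most $r$ on the cube satisfies $\|g\|_{L^2}\le e^r\|g\|_{L^1}$ [14, Thm. 9.22]. Hence every $g$ of degree less than $y$ in the variables $I_b$ satisfies

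$$
\big|\mathbf E[g\,1\{Y_b=y\}]\big|\le e^{-2y}\|g\|_{L^2}\le e^{-y-1}\|g\|_{L^1}.
$$

By the Hahn–Banach theorem, there is a function $h_{b,y}$ of these variables such that $|h_{b,y}|\le e^{-y-1}$, and $1\{Y_b=y\}-h_{b,y}$ has no Fourier coefficient of degree less than $y$.

Now fix a value $y=(y_b)$ of the vector $Y$ for which $\sum_b2^{-b}y_b>1$, and let $A:=\{b:y_b>0\}$. Consider the function

$$
F:=\prod_{b\in A}\big(1\{Y_b=y_b\}-h_{b,y_b}\big)\prod_{b\notin A}1\{Y_b=0\}.
$$

Its factors depend on disjoint sets of variables. If $\hat F(S)\ne0$, then $|S\cap I_b|\ge y_b$ for every $b$, and so $\sum_{j\in S}v_j>1$. It follows that $\mathbf E[fF]=0$. Expanding the product and using $f\ge0$, we find that

$$
\mathbf E[f\,1\{Y=y\}]\le\sum_{\emptyset\ne D\subseteq A}\Big(\prod_{b\in D}e^{-y_b-1}\Big)\,\mathbf E\big[f\,1\{Y_b=y_b\text{ for all }b\notin D\}\big].\tag{11}
$$

Define $\tau_b:=\sum_{y\ge b}e^{-y-1}$, and note that

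$$
\tau:=\sum_{b\ge1}\tau_b=\sum_{y\ge1}y\,e^{-y-1}=(e-1)^{-2}<0.34.
$$

Multiply (11) by $\sum_b2^{-b}y_b$, and sum over $y$. For each $D$, split this multiplier into the terms with $b\notin D$ and those with $b\in D$. The former contribute at most

$$
\mathbf E[fW]\sum_{D\ne\emptyset}\prod_{b\in D}\tau_b\le(e^\tau-1)\,\mathbf E[fW].
$$

Since $\mathbf E[f]=1$, the latter contribute at most

$$
\sum_b2^{-b}\Big(\sum_{y\ge b}y\,e^{-y-1}\Big)\prod_{b'\ne b}(1+\tau_{b'})\le\tau e^\tau.
$$

Both $e^\tau-1$ and $\tau e^\tau$ are less than $1/2$. Therefore,

$$
\mathbf E[fW]\le1+\mathbf E[fW\,1\{W>1\}]\le\tfrac32+\tfrac12\mathbf E[fW].
$$

As $W$ is bounded, this gives $\mathbf E[fW]\le3$. ∎

## Appendix B: Proofs of Theorems 2 and 3

*Upper bound in Theorem 2:* We first show that

$$
\Phi^2=\min\Big\{\sum_j\frac{d_j^2}{v_j}\ :\ v>0,\ \ \sum_{j\in\mathcal N_i}v_j\le1\text{ for all }i\Big\}.\tag{12}
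$$

This program is convex and strictly feasible, and its minimum is attained. Write its multipliers as $tp$, where $t\ge0$ and $p$ is a probability vector. The dual function is $2\sqrt t\,\Phi_p-t$, where $\Phi_p$ is the objective in (6). Maximizing over $t$ and $p$ proves (12).

Let $v$ solve (12), and set $L:=3\Phi$. Let $\psi$ be the probability density on $\mathbf R^n$ that is proportional to $\exp(-L\sum_j\sqrt{v_j}\,\|\xi_j\|)$. Under $\psi$, the norm $\|\xi_j\|$ has a gamma law with shape $d_j$ and rate $L\sqrt{v_j}$. Hence

$$
\int\|\xi\|^2\psi=\sum_j\frac{d_j(d_j+1)}{L^2v_j}\le\frac29,
$$

and so $\int\|\xi\|\psi\le1/2$. The constraints in (12) give $\|\nabla\psi\|_*\le L\psi$.

Let $\mu$ be the normalized restriction of $\psi$ to $\mathbb B$, and set $\Psi:=(1-\|\xi\|)_+\,\psi/(L+1)$. Then $\|\nabla\Psi\|_*\le\psi\,1_{\mathbb B}\le\mu$. Since $\Phi\ge1$, we also have $\int\Psi\ge1/(8\Phi)$. Lemma 3 gives $\Lambda_f(\mathbb B)\le72\Phi$.

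*Upper bound in Theorem 3:* Let $\mu$ be the uniform density. Set $\Psi:=\phi/\operatorname{vol}(\mathbb B)$, where

$$
\phi(\xi):=\inf\{\|\xi-y\|_{\mathcal G}\ :\ \|y\|\ge1\}.
$$

This function is sign invariant, and is 1-Lipschitz for $\|\cdot\|_{\mathcal G}$. Thus $\|\nabla\phi\|_*\le1$, and consequently $\|\nabla\phi\|^2\le N$. By Lemma 3, the map (8) produces a feasible affine policy at level $\lambda:=\mathbf E[\phi]/9$. At this level, its cost is

$$
\|\mathbf Ez\|^2+\frac{\big\|\mathbf E[(z-\mathbf Ez)\nabla\phi^{\sf T}]\big\|_F^2}{81(n+2)}
\le\|\mathbf Ez\|^2+\frac{N\,\mathbf E\|z-\mathbf Ez\|^2}{81(n+2)}\le\mathbf E\|z\|^2,
$$

where $\|\cdot\|_F$ is the Frobenius norm. Hence $J^a(\lambda)\le J^*(1)$.

It remains to estimate $\lambda$. Put $\Delta:=1-\|\xi\|^2$ and $X:=\Delta+\|\xi\|_*^2$. For $e\in\mathcal K$ and $t\ge0$, we have $\|\xi+te\|^2\le\|\xi\|^2+2t\|\xi\|_*+t^2$. Therefore, on $\mathbb B$,

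$$
\phi\ge\sqrt X-\|\xi\|_*\ge\frac{\Delta}{2\sqrt X}.
$$

Let $\mathbf E'$ denote expectation under the density on $\mathbb B$ that is proportional to $\Delta$. Since $\mathbf E[\Delta]=2/(n+2)$, Jensen's inequality gives

$$
\mathbf E[\phi]\ge\frac{1}{(n+2)\sqrt{\mathbf E'[X]}}.
$$

Under $\mathbf E'$, the vector $\xi$ has the law of the first $n$ coordinates of a uniform point on the unit sphere of $\mathbf R^{n+4}$. Each variable $X_i:=\Delta+\|\xi_{[i]}\|^2$ is the sum of the squares of $r\le\bar n+4$ of its coordinates. Its $h$th moment is $\prod_{l=0}^{h-1}\frac{r+2l}{n+4+2l}$, which is at most that of $\chi_r^2/(n+4)$. Thus $\mathbf E'\exp((n+4)X_i/4)\le2^{r/2}$. Since $X=\max_iX_i$, another application of Jensen's inequality yields

$$
\mathbf E'[X]\le\frac{4\ln N+2(\bar n+4)\ln2}{n+4}\le\frac{7(\bar n+\ln N)}{n+2}.
$$

As $9\sqrt7<24$, we obtain $\lambda\ge1/\kappa$. The monotonicity of $J^a$ proves (7).

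*A family of instances:* For the lower bounds, take $T\ge2$, $x_j(t+1)=u_j(t)$, and $y_j(t)=(x_j(t),w_j(t))$. This system satisfies Assumption 1. We use only the inputs of the last period, when controller $i$ knows $w_{[i]}$.

Let $\Xi_{[i]}$ be the projection of $\Xi$ onto the blocks in $\mathcal N_i$, and let $|\cdot|$ be the norm with this unit ball. Fix $\delta\in(0,1)$ and a positive diagonal matrix $D_i$. Choose a finite set $\mathcal A_i\subset\Xi_{[i]}$ whose convex hull contains $(1-\delta)\Xi_{[i]}$. Give controller $i$ one scalar input $u_{ia}$ for each $a\in\mathcal A_i$, and impose

$$
u_{ia}\ge0,\qquad\sum_{a\in\mathcal A_i}u_{ia}\,a=D_iw_{[i]}.\tag{13}
$$

Write $U_i:=\sum_au_{ia}$. Triangulating the boundary of the convex hull gives a piecewise linear solution of (13) with

$$
U_i\le|D_iw_{[i]}|/(1-\delta).\tag{14}
$$

Suppose instead that an affine policy $u_{ia}=\alpha_a+\beta_a^{\sf T}w_{[i]}$ satisfies (13) at level $\rho$. By continuity, it does so on all of $\rho\,\Xi$. Evaluating at $w_{[i]}=-\rho a$ gives $\alpha_a\ge\rho\beta_a^{\sf T}a$, while the equality in (13) gives $\sum_aa\beta_a^{\sf T}=D_i$. Hence the value of $U_i$ at $w=0$ satisfies

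$$
U_i(0)\ge\rho\operatorname{Tr}D_i.\tag{15}
$$

*Lower bound in Theorem 2:* Let $p$ solve (6), and put $\pi_j:=\sum_{i:j\in\mathcal N_i}p_i$. For each $i$ with $p_i>0$, impose (13), where $D_i$ multiplies block $j$ by $\pi_j^{-1/2}$. Add the constraint $\sum_ip_iU_i\le1$. Since

$$
\sum_ip_i\|D_iw_{[i]}\|\le\Big(\sum_ip_i\|D_iw_{[i]}\|^2\Big)^{1/2}\le\|w\|,
$$

inequality (14) shows that the instance is feasible at level $1-\delta$. By (15), an affine policy that is feasible at level $\rho$ requires $1\ge\rho\sum_ip_i\operatorname{Tr}D_i=\rho\,\Phi$. Letting $\delta\to0$ proves the bound.

*Lower bound in Theorem 3:* Choose a controller $i$ that attains $\bar n$. Impose (13) with $D_i=I$, and take the cost $\mathbf E[U_i^2]$. By (14), (15), and Jensen's inequality,

$$
J^*(\rho)\le\frac{\rho^2\bar n}{(n+2)(1-\delta)^2},\qquad J^a(\rho)\ge\rho^2\bar n^2.
$$

Thus $\Lambda_c\ge(1-\delta)\sqrt{(n+2)\bar n}$ for every $\delta\in(0,1)$. ∎

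## Appendix C: Proof of Lemma 4

By changing the signs of variables, we may assume that $\hat f(j)\ge0$ for every $j$. Extend $f$ multilinearly to $[-1,1]^N$, where it remains nonnegative. Let $M$ solve (9), and let $X$ be a centered Gaussian vector with covariance $I-M/\vartheta$. The function

$$
p(t):=\mathbf E\,f\big(\sin(X_1+t),\dots,\sin(X_N+t)\big)
$$

is a nonnegative trigonometric polynomial of degree at most $k$.

Let $Z$ be an independent centered Gaussian variable with variance $1/\vartheta$. For each $i$, the variables $X_j+Z$ with $j\in\mathcal N_i$ are independent standard Gaussians. Therefore,

$$
\mathbf E\,p(Z+t)=\sum_S\hat f(S)\,(e^{-1/2}\sin t)^{|S|}.
$$

Evaluating this identity and its derivative at $t=0$ gives

$$
\mathbf E\,p(Z)=\hat f(\emptyset),\qquad\mathbf E\,p'(Z)=e^{-1/2}\sum_j\hat f(j).\tag{16}
$$

By the Fejér–Riesz theorem, $p=|g|^2$ for some function $g(t)=\sum_{r=0}^kc_re^{\mathrm irt}$. Write $\|g\|_Z^2:=\mathbf E|g(Z)|^2$. We claim that every function of this form satisfies

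$$
\|g'\|_Z\le(\sqrt{k\vartheta}+k)\,\|g\|_Z.\tag{17}
$$

We use induction on $k$, the case of constant $g$ being trivial. Let $a_r$ be the coefficients of a nonconstant $g$ in the orthonormal Hermite basis for the law of $Z$. Then

$$
\|g'\|_Z^2=\vartheta\sum_rr|a_r|^2,\qquad\|g''\|_Z^2=\vartheta^2\sum_rr(r-1)|a_r|^2.
$$

The Cauchy–Schwarz inequality gives $\|g'\|_Z^4\le\|g\|_Z^2\big(\|g''\|_Z^2+\vartheta\|g'\|_Z^2\big)$.

Now $g'=e^{\mathrm it}h$, where $h$ has the same form as $g$, with $k-1$ in place of $k$. By the induction hypothesis,

$$
\|g''\|_Z\le\|h'\|_Z+\|h\|_Z\le\big(\sqrt{(k-1)\vartheta}+k\big)\|g'\|_Z.
$$

Combining the last two inequalities, we obtain

$$
\frac{\|g'\|_Z^2}{\|g\|_Z^2}\le\big(\sqrt{(k-1)\vartheta}+k\big)^2+\vartheta\le\big(\sqrt{k\vartheta}+k\big)^2,
$$

which proves (17).

Finally, $\mathbf E\,p'(Z)\le2\|g\|_Z\|g'\|_Z$. Equations (16) and (17), together with $k\le\vartheta$, give $\sum_j\hat f(j)\le4\sqrt e\,\sqrt{k\vartheta}\,\hat f(\emptyset)$. The result follows, as $4\sqrt e<7$. ∎

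## Appendix D: Proof of Theorem 4

*Upper bound:* Convolve a policy that is feasible at level one with a smooth even probability density of small support. This preserves the dependence of $u^\ell$ on $P_\ell w$ alone, and the constraints then hold at every point of a slightly smaller copy of $\mathbb B_\times$. Since the price is an infimum, we may rescale and assume that the policy is smooth and feasible at every point of $\mathbb B_\times$.

Set $L:=2d+4\ln(2k)$. Let $\psi$ be the probability measure on the unit ball of $\mathbf R^d$ whose density is proportional to $e^{-L\|x\|}$. Let $\omega$ be the uniform probability measure on the unit sphere. For smooth $g$, the divergence theorem gives

$$
\int\nabla g\,d\psi=\int g(x)\frac{x}{\|x\|}\,d\chi(x),\qquad\chi:=L\psi+\beta\omega,\tag{18}
$$

where

$$
\beta=\frac{e^{-L}}{\int_0^1r^{d-1}e^{-Lr}\,dr}\le d\,2^de^{-L/2}\le\frac{L}{4k^2}.
$$

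The first inequality follows by restricting the integral to $[0,1/2]$. Let $\mu_t:=(1-t)\psi+t\omega$, and let $\mathbf E_t$ denote expectation under $\mu_t^{\otimes N}$. For $t$ in the interval $\mathcal I:=[1/(8k^2),1/2]$, we have $\chi\le2L\mu_t$.

Fix a scalar slack variable $s$ and a vector $\theta\in\mathbb B_\times$. Define

$$
h(t):=\sum_j\int s(\xi)\,\frac{\theta_j^{\sf T}\xi_j}{\|\xi_j\|}\,d\chi(\xi_j)\prod_{l\ne j}d\mu_t(\xi_l).
$$

Each summand of $s$ involves at most $k$ blocks, so $h$ is a polynomial of degree at most $k$. By (18), $h(0)=\theta^{\sf T}\mathbf E_0[\nabla s]$. For $t\in\mathcal I$, we can write $h(t)=\mathbf E_t[s\,\theta^{\sf T}V]$, where $V$ is equivariant and $\|V_j\|\le2L$ for every $j$. Equation (4) and Lemma 4 give

$$
|h(t)|\le14L\sqrt{k\vartheta}\;\mathbf E_t[s],\qquad t\in\mathcal I.\tag{19}
$$

We next extrapolate to $t=0$. By the extremal property of the Chebyshev polynomial $T_k$, every polynomial $g$ of degree at most $k$ satisfies

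$$
|g(0)|\le T_k\Big(\frac{4k^2+1}{4k^2-1}\Big)\max_{\mathcal I}|g|\le\Big(\frac{2k+1}{2k-1}\Big)^k\max_{\mathcal I}|g|\le3\max_{\mathcal I}|g|.
$$

By the Hahn–Banach theorem, there is a signed measure $\nu$ on $\mathcal I$, of total variation $\|\nu\|\le3$, such that $g(0)=\int g\,d\nu$ for all of these polynomials. Apply to the policy the map

$$
\tilde g(w):=\frac1{\|\nu\|}\int\mathbf E_t[g]\,d|\nu|(t)+\mathbf E_0[\nabla g]^{\sf T}w.
$$

This map fixes affine functions. The resulting gain belongs to $\mathcal Q$, because $\nabla u^\ell$ lies in the row space of $P_\ell$. By (19), we have $|\theta^{\sf T}\zeta_r|\le42L\sqrt{k\vartheta}\,\bar s_r$ for every $r$ and every $\theta\in\mathbb B_\times$. The affine policy is therefore feasible at level $1/(42L\sqrt{k\vartheta})$.

*Lower bounds:* We use the system of Appendix B. To obtain the bound $kd$, choose $i$ with $|\mathcal N_i|=k$, impose (13) with $D_i=I$, and require $U_i\le1$. The bound follows from (14) and (15).

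To obtain the bound $\sqrt{d\vartheta}$, let $\Gamma$ solve (10), and set $c:=(d\vartheta)^{-1/2}$. Introduce a scalar input $u^r_{jl}$ for each $r\in\{1,\dots,d\}$ and each pair with $j=l$ or $j\sim l$. Assign it to a controller that observes both $j$ and $l$. Let $w_{jr}$ denote the $r$th coordinate of $w_j$. Impose $\sum_ru^r_{jj}\le1$ for every $j$, and

$$
\sum_{j,l}\Gamma_{jl}\big(\varepsilon_j\varepsilon_l\,u^r_{jl}-2c\,\varepsilon_jw_{jr}+c^2\big)\ge0\qquad\text{for all }r\text{ and all }\varepsilon\in\{\pm1\}^N.\tag{20}
$$

The policy $u^r_{jl}=w_{jr}w_{lr}$ is feasible at level one. Indeed, it makes the left side of (20) equal to $a^{\sf T}\Gamma a$, where $a_j=\varepsilon_jw_{jr}-c$.

Suppose that an affine policy is feasible at level $\rho$. Evaluate (20) at $w_j=\rho\,\varepsilon_je_r$, where $e_r$ is the $r$th unit vector, and average over $\varepsilon$. The terms that arise from the linear part of $u^r_{jl}$ are odd in $\varepsilon$, and vanish. We obtain

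$$
\sum_j\Gamma_{jj}\,u^r_{jj}\big|_{w=0}-2c\rho\vartheta+c^2\vartheta\ge0.
$$

Summing over $r$ gives $1-2c\rho\,d\vartheta+c^2d\vartheta\ge0$. Hence $\rho\le(d\vartheta)^{-1/2}$. ∎
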